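# The minimax model size of sure screening for ultrahigh-dimensional survival data: a kernel characterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A screening procedure must keep every active covariate, and it must return a small model. For model-free procedures such as $L_q$-norm learning, theory has concentrated on the first requirement. We determine the smallest model size that can be guaranteed. Covariates are cut into a fixed number $K$ of equiprobable slices, censoring is independent, and the dependence among the slices is restricted only by an eigenvalue bound $\lambda>1$. To an arbitrary minimal signal condition on the marginal effects we attach the value $D$ of a semidefinite program. When the baseline survival function is given and $n\gg D\log p$, one marginal kernel statistic achieves sure screening with at most $(1+o(1))\lambda D$ covariates. If the effects are weak or $\lambda$ is large, no procedure can guarantee asymptotically fewer than $\min(p,\lambda D)$, at any sample size, even when only one covariate is active. We evaluate $D$ for every hybrid of $L_q$-norm criteria as the signal level $\gamma$ tends to zero, up to constants in general and with the exact constant when the exponents diverge. For a single $q$ and large $p$, the optimal size has order $\lambda\gamma^{-2}\min\{q,\log(1/\gamma)\}^2$. When $n\gamma^2\gg\log p$, $L_q$-norm learning attains these sizes without knowledge of the baseline.

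*Key words and phrases:* Kernel screening, Kolmogorov statistic, $L_q$-norm learning, minimax model size, survival data, variable screening.

## 1. Introduction

Genomic studies of survival commonly measure tens of thousands of predictors on a few hundred patients. Variable screening (Fan and Lv, 2008) replaces the predictors by a list short enough for a refined analysis. The sure screening property says that this list contains the active covariates with probability tending to one. Because the full list also has that property, the guarantee is informative only together with a bound on the length of the list.

Such bounds are well known for procedures built on regression models. Examples include generalized linear models (Fan and Song, 2010), additive models (Fan et al., 2011) and single-index hazard rate models (Gorst-Rasmussen and Scheike, 2013). If the marginal signals are at least $\gamma$ and the covariance matrix of the predictors has largest eigenvalue $\lambda$, the typical bound is $O(\lambda\gamma^{-2})$. The reason is that weakly correlated variables cannot all be strongly correlated with one outcome; see Tosh et al. (2025) for several versions of this principle.

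Model-free procedures use more general measures of dependence. Representative works employ distance correlation (Li et al., 2012), kernel embeddings (Balasubramanian et al., 2013), the Kolmogorov statistic (Mai and Zou, 2015; Liu et al., 2018) and Chatterjee's correlation (Chen et al., 2026). Hong et al. (2020) observed that covariates may have short- or long-term impacts on survival. They proposed screening by $L_q$-norms of differences between survival curves, and combined several $q$ by taking the union of the selected sets. They proved sure screening but gave no bound on the model size, and they pointed to the combination of screening procedures as an open problem. Combinations of norms have been studied in terms of testing power (Kock and Preinerstorfer, 2023). To our knowledge, the optimal model size has not been determined for these criteria.

The difficulty is that covariates acting at different times are correlated with different functions of the survival time. They compete only partly with one another, and the bound $O(\lambda\gamma^{-2})$ can fail.

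This paper treats an arbitrary family $\mathcal H$ of marginal effects that the analyst wishes to retain. We define its screening dimension $D(\mathcal H)$ as the smallest trace of a kernel that assigns signal at least one to each member. Under fixed equiprobable slicing and independent censoring, and with the baseline survival function given, the optimal kernel achieves sure screening with about $\lambda D(\mathcal H)$ covariates at most. If $\lambda$ is bounded away from one and the effects are weak relative to $\lambda$, no marginal or joint procedure can guarantee less, apart from the trivial bound $p$. Thus one quadratic statistic is minimax in model size for any criterion, or any union of criteria, in this regime.

For hybrid $L_q$-norm criteria with small thresholds, we compute $D$ from the convex minorant of a curve relating the height of an effect to its duration. In particular, the optimal size for the Kolmogorov criterion is asymptotic to $2K\rho\pi^{-2}\lambda\gamma^{-2}\log^2(1/\gamma)$ when $p$ exceeds this number. Here $\rho$ is the probability of failure during follow-up.

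Several ideas in the proofs come from other fields. The duality behind $D$ is a form of Pietsch's (1967) domination theorem. We round a fractional design with the barrier method of Batson et al. (2012); the bound obtained is a special case of results of Marcus et al. (2015) and Brändén (2018). Hiding information in the fine digits of a covariate follows Shah and Peters (2020). The squared logarithm is that of the Rademacher–Menshov theorem (Kashin and Saakyan, 1989), and the constant $1/\pi$ is known from triangular truncation (Mathias, 1993). Our passage from Fourier blocks to $L_q$-norms adapts Chemin and Xu (1997).

## 2. The Kernel Screening Criteria

We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=1(T\le C)$ and $X=(X_1,\ldots,X_p)$. The survival time $T$ has a continuous distribution function $F=1-S$. Follow-up ends at $\tau$, and $\rho=F(\tau)\in(0,1)$. The active set $\mathcal M$ is the smallest set such that $S(\cdot\mid X)$ is a function of $(X_j:j\in\mathcal M)$.

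The marginal laws of the covariates are taken as known and are standardized to be uniform on $(0,1]$. For a fixed $K\ge2$, let $Z_j=\lceil KX_j\rceil$ be the slice containing $X_j$. Our procedures use only the $Z_j$, so the upper bounds also cover balanced categorical covariates.

Put $U=F(T)$. Let $\mathbb L$ be the space of real functions in $L_2[0,1]$ that are constant on $(\rho,1]$. The *effect* of $X_j$ is $h_j=(h_{j1},\ldots,h_{jK})$, where

$$
h_{jk}(u)=\begin{cases}KP(Z_j=k\mid U=u)-1,&u\le\rho,\\ KP(Z_j=k\mid U>\rho)-1,&u>\rho.\end{cases}
$$

In general, an effect is any $h\in\mathbb L^K$ with $h_k\ge-1$, $\sum_kh_k=0$ and $\int h_k=0$. Writing $(g\otimes g)v=\langle g,v\rangle g$, define

$$
A_h=\frac1K\sum_{k=1}^Kh_k\otimes h_k,\qquad \chi(h)=\operatorname{tr}A_h .
$$

For $v\in\mathbb L$ we have $\langle A_{h_j}v,v\rangle=\operatorname{var}[E\{v(U)\mid Z_j\}]$. The number $\chi(h)$ is Pearson's mean square contingency, and $\chi(h)\le K-1$.

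Let $\mathcal H$ be a nonempty family of effects, for example those for which a chosen screening index exceeds its threshold. We define its *screening dimension* as

$$
D(\mathcal H)=\inf\{\operatorname{tr}Q:\ Q\succeq0,\ \operatorname{tr}(QA_h)\ge1\text{ for all }h\in\mathcal H\},\tag{2.1}
$$

where $Q$ ranges over trace-class operators on $\mathbb L$ and $\inf\emptyset=\infty$. Lemma 2 in the Supplementary Material shows that a finite infimum is attained, and that

$$
1/D(\mathcal H)=\inf\big\{\|M\|:\ M\in\operatorname{conv}\{A_h:h\in\mathcal H\}\big\},\tag{2.2}
$$

where $\|M\|$ is the operator norm.

Let $Q=\sum_r\theta_re_r\otimes e_r$ be the spectral decomposition of a minimizer, and set $\varphi(u)=(\theta_r^{1/2}e_r(u))_r\in\ell_2$. The kernel criterion is $\Psi_j^Q=\{\operatorname{tr}(QA_{h_j})\}^{1/2}$.

Suppose that $F$ is given. Then $\varphi(U_i)$ is observed whenever $\delta_i=1$ or $Y_i\ge\tau$; let $\delta_i^*$ indicate this event. With $\hat H(t)=n^{-1}\sum_i1(Y_i\ge t)$ and $\hat w_i=\delta_i^*S(Y_i\wedge\tau)/\hat H(Y_i\wedge\tau)$, we estimate $\Psi_j^Q$ by

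$$
\widehat\Psi_j^Q=\Bigg[\frac1K\sum_{k=1}^K\bigg\|\frac1n\sum_{i=1}^n\hat w_i\{K1(Z_{ij}=k)-1\}\varphi(U_i)\bigg\|^2\Bigg]^{1/2}.
$$

For a small $\varepsilon>0$, we select

$$
\widehat{\mathcal M}_Q=\{j:\widehat\Psi_j^Q\ge1-\varepsilon\}.\tag{2.3}
$$

## 3. Sure Screening Properties and Model Size

We use the following conditions.

**Condition 1.** *$h_j\in\mathcal H$ for every $j\in\mathcal M$.*

**Condition 2.** *For all functions $f_1,\ldots,f_p$, $\operatorname{var}\{\sum_jf_j(Z_j)\}\le\lambda\sum_j\operatorname{var}\{f_j(Z_j)\}$.*

**Condition 3.** *$C$ is independent of $(T,X)$, and $P(Y\ge\tau)\ge\eta$ for a constant $\eta>0$.*

Condition 1 is a general minimal signal condition. Condition 2 is the usual eigenvalue condition. For $K=2$, it says that the correlation matrix of the dichotomized covariates has largest eigenvalue at most $\lambda$. No separation between active and inactive covariates is assumed. Condition 3 is stronger than independence of $T$ and $C$ given $X$, under which slice-wise Kaplan–Meier estimators need not be consistent.

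Throughout, $c$ and $c'$ denote positive constants that depend only on $K$, $\rho$ and $\eta$, and may change from line to line.

**Theorem 1.** *Suppose that $F$ is given, $D=D(\mathcal H)<\infty$ and $0<\varepsilon<1/2$. Under Conditions 1–3,*

$$
P\left\{\mathcal M\subset\widehat{\mathcal M}_Q,\ \ |\widehat{\mathcal M}_Q|\le\frac{\lambda D}{(1-2\varepsilon)^2}\right\}\ge1-\frac c\varepsilon\left\{\frac{D\log(2p)}n\right\}^{1/2}.
$$

*Hence, when $D\log(2p)=o(n)$, sure screening is possible with at most $(1+o(1))\lambda D$ covariates.*

The next theorem applies to every procedure. The procedure may be randomized, may use the unsliced covariates jointly, and may know $F$ and the censoring law.

**Theorem 2.** *For $0<\varepsilon<1$ and $\lambda_0>1$, there exists $c_0=c_0(\varepsilon,\lambda_0,K)>0$ with the following property. Let $\lambda\ge\lambda_0$, and suppose that $\chi(h)\le c_0\lambda$ for all $h\in\mathcal H$. Let $N$ be a positive integer with*

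$$
N\le\min\{p,\ (1-\varepsilon)\lambda D(\mathcal H)\}.
$$

*Then, for every $n$, every $d$ and every procedure $\widehat{\mathcal M}$,*

$$
\inf P\big(\mathcal M\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d\big)\le d/N.
$$

*The infimum is over laws that satisfy Conditions 1–2 and have exactly one active covariate, with any prescribed $F$ and censoring law satisfying Condition 3.*

The restriction on $\chi$ holds for sufficiently weak effects. It holds for every family once $\lambda\ge(K-1)/c_0$. As $\sup_{\mathcal H}\chi/\lambda\to0$ with $\lambda\ge\lambda_0$ and $D\log(2p)=o(n)$, Theorems 1 and 2 identify the minimax model size as $(1+o(1))\min(p,\lambda D)$. Further observations cannot reduce it.

The theorems also describe how criteria combine. To retain everything that any of several criteria would retain, one solves (2.1) for the union of their families. Adding kernels shows that $D(\bigcup_l\mathcal H_l)\le\sum_lD(\mathcal H_l)$, and (2.1) gives the exact saving.

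## 4. Hybrid $L_q$-norm Learning

The criterion of Hong et al. (2020), restricted to the follow-up period, is

$$
\Psi_j^{(q)}=\max_{k,k'}\left\{\int_0^\tau|S(t\mid Z_j=k)-S(t\mid Z_j=k')|^q\,dF(t)\right\}^{1/q},
$$

with the supremum over $t\le\tau$ when $q=\infty$. It equals $\Psi^{(q)}(h_j)$, where $\Psi^{(q)}(h)$ is the maximum over $k,k'$ of $\|a\|_{L_q[0,\rho]}$, with

$$
a(u)=\int_0^ug,\qquad g=h_k-h_{k'}.
$$

For each such pair,

$$
|g|\le K,\qquad A_h\succeq g\otimes g/(2K).\tag{4.1}
$$

Conversely, if $g\in\mathbb L$, $\int g=0$ and $|g|\le2$, then $h[g]=(g/2,-g/2,0,\ldots,0)$ is an effect with $A_{h[g]}=g\otimes g/(2K)$.

A hybrid is specified by a finite set $\mathcal E\subset[1,\infty]$ of exponents and positive thresholds $\gamma_q$. Its family is

$$
\mathcal H_{\mathcal E}=\{h:\Psi^{(q)}(h)\ge\gamma_q\text{ for some }q\in\mathcal E\}.
$$

Write $\gamma=\min_q\gamma_q$, $\ell=\log(1/\gamma)$ and $q_0=\min\mathcal E$. Define

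$$
b(x)=\min_{q\in\mathcal E}\gamma_qe^{x/q},\qquad x\ge0.
$$

This is the height at which a survival difference is retained when it lasts for a period of probability $e^{-x}$.

For $y>0$, let $J_y$ be the greatest convex function on $[0,y]$ with $J_y(0)=0$ and $J_y\le b^2$. Put

$$
I(y)=\int_0^y\frac{dx}{J_y'(x)},\qquad I=I(\ell).\tag{4.2}
$$

Finally, let $\mathcal H_{\mathcal E}^0=\{h\in\mathcal H_{\mathcal E}:\chi(h)\le\gamma^{1/2}\}$ be the subfamily of weak effects.

**Theorem 3.** *For every hybrid with $\gamma$ below a constant depending only on $K$ and $\rho$,*

$$
c'I\le D(\mathcal H_{\mathcal E}^0)\le D(\mathcal H_{\mathcal E})\le cI.
$$

*Along any sequence of hybrids with $\gamma\to0$ and $q_0\to\infty$, including $\mathcal E=\{\infty\}$, both dimensions equal*

$$
(1+o(1))\,\frac{2K\rho}{\pi^2}\,I.
$$

For these families the baseline need not be known. Let $\widehat\Psi_j^{(q)}$ be obtained from $\Psi_j^{(q)}$ by substituting the slice-wise and pooled Kaplan–Meier estimators. Hybrid $L_q$-norm learning selects

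$$
\widehat{\mathcal M}_{\mathcal E}=\bigcup_{q\in\mathcal E}\{j:\widehat\Psi_j^{(q)}\ge(1-\varepsilon_n)\gamma_q\}.
$$

In the next theorem, $p$, $\lambda$ and the hybrid may vary with $n$.

**Theorem 4.** *Consider the laws satisfying Conditions 1–3 with $\mathcal H=\mathcal H_{\mathcal E}$, and let $\gamma\to0$.*

*(i) Suppose that $\varepsilon_n\to0$ and $n\varepsilon_n^2\gamma^2/\log(2p)\to\infty$. With probability tending to one uniformly, $\mathcal M\subset\widehat{\mathcal M}_{\mathcal E}$ and $|\widehat{\mathcal M}_{\mathcal E}|\le(1+o(1))c\lambda I$.*

*(ii) Suppose that $\lambda\ge\lambda_0>1$. If a procedure satisfies $\mathcal M\subset\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le d_n$ with probability tending to one uniformly, then $d_n\ge(1-o(1))\min(p,c'\lambda I)$. This remains true if only laws with one active covariate are considered.*

*If $q_0\to\infty$, both statements hold with $c=c'=2K\rho/\pi^2$.*

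## 5. Examples

In Examples 1–3, $\gamma\to0$, $\lambda\ge\lambda_0>1$, and $p$ exceeds the stated sizes.

**Example 1 (a single exponent).** For $\mathcal E=\{q\}$, the function $J_\ell$ is linear up to $\min(q/2,\ell)$ and equals $\gamma^2e^{2x/q}$ afterwards. Therefore

$$
\gamma^2I=\begin{cases}\dfrac{q^2}4\left(\dfrac2e-e^{-2\ell/q}\right),&q\le2\ell,\\[2mm] \ell^2e^{-2\ell/q},&q\ge2\ell.\end{cases}
$$

The minimax size has order $\lambda\gamma^{-2}\min(q,\ell)^2$. Sensitivity to short-term impacts thus costs a factor $q^2$, until $q$ reaches $\log(1/\gamma)$. For the Kolmogorov criterion with $\gamma=n^{-v}$, $0<v<1/2$, and $\log p=o(n^{1-2v})$, the minimax size is

$$
(1+o(1))\,\frac{2K\rho v^2}{\pi^2}\,\lambda n^{2v}\log^2n .
$$

No procedure attains the familiar order $\lambda n^{2v}$ under this signal condition.

**Example 2 (the Cramér–von Mises criterion).** The exact constant is also available for $q=2$. Let $v_u=1_{[0,u]}-u$ and $Q_2=\int_0^\rho v_u\otimes v_u\,du$. Then $\|a\|_{L_2[0,\rho]}^2=\langle Q_2g,g\rangle$, so (4.1) gives $D\le2K\gamma^{-2}\operatorname{tr}Q_2$.

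The eigenfunctions $e_i$ of $Q_2$ with eigenvalues $\theta_i>0$ are bounded and have mean zero. For fixed $m$ and small $\gamma$, every choice of signs in $g=\gamma(\sum_{i\le m}\theta_i)^{-1/2}\sum_{i\le m}\pm e_i$ gives an effect $h[g]$ with signal $\gamma$ and $\chi=O(\gamma^2)$. Averaging over the signs in (2.2) gives $D\ge2K\gamma^{-2}\sum_{i\le m}\theta_i$. Letting $m$ grow, we obtain $D\sim K(\rho^2-2\rho^3/3)\gamma^{-2}$.

**Example 3 (the Fibonacci hybrid).** Hong et al. (2020) suggested Fibonacci exponents. Take those not exceeding $\ell$, with $\gamma_q=q\gamma$. By Example 1, each exponent alone requires a model of order $\lambda\gamma^{-2}$.

We have $qe^{x/q}\ge1+x$ for all $q\ge1$. For $x\le\ell$, the largest Fibonacci number $q\le\max(1,x)$ gives $qe^{x/q}\le e^2(1+x)$. By Lemma 5, $I$ decreases with $b$ and is homogeneous of degree $-2$ in $b$. For the profile $1+x$, it equals $1/4+\frac12\log\{(1+\ell)/2\}$. The hybrid therefore requires a model of order

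$$
\lambda\gamma^{-2}\log\log(1/\gamma).
$$

Adding any further finite exponents with $\gamma_q=q\gamma$ leaves this order unchanged.

**Example 4 (criteria that permit no reduction).** Let $r_1,r_2,\ldots$ be the Rademacher functions on $[0,\rho]$, extended by zero. The effects $h[tr_i]$ have the same total variation distance from independence and the same mutual information. They are mutually orthogonal, so $D=\infty$ by (2.2). For $\lambda>1$ and small $t$, Theorem 2 applies with $N=p$. A small minimal signal in either index therefore supports no better guarantee than a randomly chosen list.

**Example 5 (independent covariates).** The logarithm in Example 1 comes from dependence that correlations do not reveal. Suppose instead that the $Z_j$ are independent. Write $\Psi_j^{(\infty)}=E\{f_j(Z_j)1(U\le u_j)\}$, where $f_j$ is $K$ times a difference of two slice indicators and has variance $2K$.

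Order the $u_j$ decreasingly. Then $s=\sum_j(\Psi_j^{(\infty)})^2$ is at most the expected maximal partial sum of the variables $\Psi_j^{(\infty)}f_j(Z_j)$. Doob's inequality gives $s\le2(2Ks)^{1/2}$. Hence at most $8K\gamma^{-2}$ covariates have signal $\gamma$ or more.

## 6. Conclusion

Under Conditions 1–3, and in the regime of Theorem 2, the model size needed for sure screening is the product of two numbers. The eigenvalue $\lambda$ describes the covariates, and the screening dimension $D$ describes the effects that must not be missed. The kernel defining $D$ provides a minimax way to combine criteria. For $L_q$-norm learning, formula (4.2) gives the cost of each choice of exponents and thresholds.

These are worst-case results. The lower bound uses irregular conditional survival functions, which a model-free formulation allows, and smoothness or parametric assumptions may permit shorter lists. We do not claim that the sample size in Theorem 1 is optimal for every family. Estimated cut points, fusion over several slicings and covariate-dependent censoring are not covered.

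## Supplementary Material

We identify an operator $Q\succeq0$ with its quadratic form $Q(g)=\langle Qg,g\rangle$, and write $\mathrm{Id}$ for the identity.

### S1. Two basic lemmas

**Lemma 1.** *Under Condition 2, $\sum_jA_{h_j}\preceq\lambda\,\mathrm{Id}$. Consequently, $\sum_j\operatorname{tr}(QA_{h_j})\le\lambda\operatorname{tr}Q$ for $Q\succeq0$, and at most $\lambda D(\mathcal H)$ covariates have effects in $\mathcal H$.*

*Proof.* Fix $v\in\mathbb L$ and put $f_j(k)=\langle v,h_{jk}\rangle=E\{v(U)\mid Z_j=k\}-Ev(U)$. Then $s=\sum_j\langle A_{h_j}v,v\rangle$ satisfies

$$
s=\sum_j\operatorname{var}f_j(Z_j)=\operatorname{cov}\Big\{v(U),\sum_jf_j(Z_j)\Big\}\le\|v\|(\lambda s)^{1/2}.
$$

Thus $s\le\lambda\|v\|^2$. The other claims follow by taking the trace against $Q$. ∎

**Lemma 2.** *Identity (2.2) holds, and the infimum in (2.1) is attained when finite.*

*Proof.* Let $s$ be the right side of (2.2). If $Q$ is feasible and $M$ is in the convex hull, then $1\le\operatorname{tr}(QM)\le\|M\|\operatorname{tr}Q$. Hence $D\ge1/s$, which settles the case $s=0$.

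If $s>0$, the convex hull is disjoint from the open ball of radius $s$ in the space of compact self-adjoint operators. The dual of this space is the self-adjoint trace class. By the Hahn–Banach theorem, some $Q'$ of trace norm one satisfies $\operatorname{tr}(Q'A_h)\ge s$ on $\mathcal H$. The positive part of $Q'$, divided by $s$, is feasible and has trace at most $1/s$. ∎

### S2. Proof of Theorem 1

Let $H(t)=P(Y\ge t)$, and define $w_i$ as $\hat w_i$ with $H$ in place of $\hat H$. Almost surely $\delta_i^*=1(C_i\ge T_i\wedge\tau)$. Condition 3 therefore gives $E(w_i\mid T_i,X_i)=1$ and $w_i\le1/\eta$.

The vectors $\xi_{ijk}=w_i\{K1(Z_{ij}=k)-1\}\varphi(U_i)$ satisfy

$$
\frac1K\sum_k\|E\xi_{ijk}\|^2=(\Psi_j^Q)^2,\qquad\|\xi_{ijk}\|\le r_i:=\frac K\eta\|\varphi(U_i)\|,
$$

and $E\|\varphi(U_i)\|^2=D$.

Let $\sigma_i$ be independent random signs. Given the data, $\|\sum_i\sigma_i\xi_{ijk}\|$ has mean at most $(\sum_ir_i^2)^{1/2}$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $\sum_ir_i^2$. Symmetrization gives

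$$
E\max_{j,k}\Big\|\frac1n\sum_i(\xi_{ijk}-E\xi_{ijk})\Big\|\le\frac{2K}\eta\Big(\frac Dn\Big)^{1/2}\big[1+\{2\log(pK)\}^{1/2}\big].
$$

Next let $\Delta=\sup_t|\hat H(t)-H(t)|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\Delta^2\le c/n$. On $\{\Delta\le\eta/2\}$ we have $|\hat w_i-w_i|\le2\Delta/\eta^2$. On this event, replacing $w_i$ by $\hat w_i$ changes every average by at most

$$
2K\eta^{-2}\Delta\,n^{-1}\sum_i\|\varphi(U_i)\|,
$$

whose expectation is at most $c(D/n)^{1/2}$ by the Cauchy–Schwarz inequality. Also $P(\Delta>\eta/2)\le cn^{-1/2}\le c'(D/n)^{1/2}$, because $D\ge1/(K-1)$.

By Markov's inequality, $\max_j|\widehat\Psi_j^Q-\Psi_j^Q|\le\varepsilon$ with the stated probability. On this event, every active covariate is selected, since it has $\Psi_j^Q\ge1$. Every selected covariate has $\Psi_j^Q\ge1-2\varepsilon$, and Lemma 1 bounds their number. ∎

### S3. Proof of Theorem 2

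We choose effects whose operators have a small sum, realize them by slices satisfying Condition 2, and then conceal which covariate is active.

**Lemma 3.** *Let $M$ be a convex combination of finitely many operators $A_h$, each with trace at most $\chi$. For every $m\ge1$, one can choose $A_1,\ldots,A_m$ among them, with repetition allowed, such that*

$$
\Big\|\sum_{l=1}^mA_l\Big\|\le\big(\chi^{1/2}+m^{1/2}\|M\|^{1/2}\big)^2.
$$

*Proof.* We may assume $M\ne0$ and work in the finite-dimensional span of the ranges. Fix $\alpha\in(0,1)$ and set $s=\|M\|/(1-\alpha)$. For $B\prec u\,\mathrm{Id}$, put

$$
\Phi(u,B)=\operatorname{tr}\{M(u\,\mathrm{Id}-B)^{-1}\}.
$$

Start from $B=0$ and $u=\chi/\alpha$, so that $\Phi(u,B)\le\alpha$. We show that one operator can be added to $B$, and $s$ added to $u$, while preserving $B\prec u\,\mathrm{Id}$ and $\Phi\le\alpha$.

Let $R=\{(u+s)\mathrm{Id}-B\}^{-1}$ and $\Delta=\Phi(u,B)-\Phi(u+s,B)$. The resolvent identity gives $\Delta\ge s\operatorname{tr}(MR^2)>0$. Average $\operatorname{tr}(AR)+\operatorname{tr}(MRAR)/\Delta$ over $A$, using the weights that define $M$. The average is

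$$
\operatorname{tr}(MR)+\frac{\operatorname{tr}(MRMR)}\Delta<\alpha+\frac{\|M\|}s=1.
$$

Choose an $A$ for which the averaged expression is less than one. Then $\|R^{1/2}AR^{1/2}\|\le\operatorname{tr}(AR)<1$. It follows that $B+A\prec(u+s)\mathrm{Id}$ and

$$
(R^{-1}-A)^{-1}\preceq R+\frac{RAR}{1-\operatorname{tr}(AR)}.
$$

Taking the trace against $M$ gives $\Phi(u+s,B+A)\le\Phi(u+s,B)+\Delta\le\alpha$.

After $m$ steps, $\|B\|\le\chi/\alpha+m\|M\|/(1-\alpha)$. The optimal choice of $\alpha$ gives the claim. ∎

**Lemma 4.** *Let $h^1,\ldots,h^m$ be effects with $\|\sum_lA_{h^l}\|\le s$, and let $r\ge2$ be an integer. There are equiprobable slices $Z_{li}$, $l\le m$, $i\le r$, such that $Z_{li}$ has effect $h^l$ and Condition 2 holds with*

$$
\lambda=\max\Big\{rs+\frac{K^2}{4r},\ \frac r{r-1}\Big\}.
$$

*Proof.* Given $U=u$, generate the $m$ blocks independently. For block $l$, divide $[0,r)$ into consecutive intervals of lengths $r\{1+h_k^l(u)\}/K$. Draw $\zeta$ uniformly from $[0,1)$, and let $N_{lk}$ count the points $\zeta,\zeta+1,\ldots,\zeta+r-1$ in the $k$th interval.

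The conditional mean of $N_{lk}$ is the length of that interval. It takes at most two consecutive values, so its conditional variance is at most $1/4$. Assign labels with these counts to $Z_{l1},\ldots,Z_{lr}$ in uniformly random order. Each $Z_{li}$ is then uniform and has effect $h^l$.

For a function on $\{1,\ldots,K\}$, write $|f|^2=K^{-1}\sum_kf(k)^2$. Given centered functions $f_{li}$, put $\bar f_l=r^{-1}\sum_if_{li}$ and $g_{li}=f_{li}-\bar f_l$. Then

$$
\sum_{l,i}|f_{li}|^2=r\sum_l|\bar f_l|^2+\sum_{l,i}|g_{li}|^2.\tag{S.1}
$$

The sum $\sum_{l,i}f_{li}(Z_{li})$ equals

$$
\frac rK\sum_{l,k}\bar f_l(k)h_k^l(U)+\sum_{l,k}\bar f_l(k)\{N_{lk}-E(N_{lk}\mid U)\}+\sum_{l,i}g_{li}(Z_{li}).
$$

Each block of the second term has mean zero given $U$. Each block of the third has mean zero given $U$ and the counts, because $\sum_ig_{li}=0$. Hence the three terms are orthogonal, and so are different blocks within the last two.

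The inner product of the first term with a unit vector $v\in\mathbb L$ is at most $r(\sum_l|\bar f_l|^2)^{1/2}(\sum_l\langle A_{h^l}v,v\rangle)^{1/2}$. Its variance is therefore at most $r^2s\sum_l|\bar f_l|^2$. By Minkowski's inequality, the second term has variance at most $(K^2/4)\sum_l|\bar f_l|^2$.

For the third term, fix $l$ and let $\Gamma(f,f')=E\{f(Z_{l1})f'(Z_{l2})\}$. Exchangeability and $E\{\sum_if(Z_{li})\}^2\ge0$ give $-\Gamma(f,f)\le|f|^2/(r-1)$. Since $\sum_ig_{li}=0$,

$$
E\Big\{\sum_ig_{li}(Z_{li})\Big\}^2=\sum_i\{|g_{li}|^2-\Gamma(g_{li},g_{li})\}\le\frac r{r-1}\sum_i|g_{li}|^2.
$$

Comparing the three bounds with (S.1) proves the lemma. ∎

*Construction of the slices.* Choose $r\ge2$ with $r/(r-1)\le\lambda_0$ and $K^2/(4r)\le\varepsilon/4$. Choose $c_0$ so small that

$$
\big\{(rc_0)^{1/2}+(1-\varepsilon/2+rc_0)^{1/2}\big\}^2\le1-\varepsilon/4.
$$

By (2.2), some $M$ in the convex hull has $N\|M\|\le(1-\varepsilon/2)\lambda$. Also $\|M\|\le\operatorname{tr}M\le c_0\lambda$. With $m=\lceil N/r\rceil$, we thus have $rm\|M\|\le(1-\varepsilon/2+rc_0)\lambda$.

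Lemma 3 gives $h^1,\ldots,h^m\in\mathcal H$ with $r\|\sum_lA_{h^l}\|\le(1-\varepsilon/4)\lambda$. Lemma 4 then gives $rm\ge N$ slices with effects in $\mathcal H$ that satisfy Condition 2. Keep $N$ of them as $Z_1,\ldots,Z_N$, and add $p-N$ independent slices. Condition 2 still holds, as $\lambda\ge1$. Set $T=F^{-1}(U)$ and draw $C$ independently.

*Concealing the active covariate.* Under a reference law $P_0$, let $X_j=(Z_j-V_j)/K$, where the $V_j$ are uniform on $[0,1)$ and independent of each other and of everything else.

Fix $j\le N$, an integer $L$ and $\theta=(\theta_0,\ldots,\theta_{L-1})\in[0,1)^L$. The variable

$$
W_j=\int_0^U\{1+h_{jZ_j}(u)\}\,du
$$

is the conditional probability integral transform of $U$ given $Z_j$. It is uniform and independent of $Z_j$, and $(Z_j,W_j)$ determines $U$ almost surely. Define $P_{j,\theta}$ by replacing $V_j$ with

$$
\big[G+\{(W_j+\theta_G)\bmod1\}\big]/L,
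$$

where $G$ is independent and uniform on $\{0,\ldots,L-1\}$.

Under $P_{j,\theta}$, all covariates are uniform and the law of $(T,C,Z_1,\ldots,Z_p)$ is unchanged. The covariate $X_j$ determines $T$, whereas $T$ has a continuous law given all the other covariates. Thus $\mathcal M=\{j\}$, and Conditions 1–3 hold.

Now average over uniform $\theta$. When the $n$ values of $G$ are distinct, the $n$ fractional parts are independent uniform variables, independent of all the other variables. The averaged law of the sample is therefore within $n^2/L$ of $P_0^n$ in total variation. Hence

$$
\frac1N\sum_{j\le N}\int P_{j,\theta}\big(j\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le d\big)d\theta\le\frac1N\sum_{j\le N}P_0\big(j\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le d\big)+\frac{n^2}L\le\frac dN+\frac{n^2}L.
$$

Letting $L\to\infty$ proves Theorem 2. ∎

### S4. Proof of Theorem 3

Fix $y>0$ and write $J=J_y$. Its left derivative $J'$ is nondecreasing and is at least $\min_{0<x\le y}b(x)^2/x>0$. Define a measure $\nu$ on $(0,y]$ by $\nu([x,y])=J'(x)^{-2}$.

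The function $J$ is locally affine where $J<b^2$, and $J(y)=b(y)^2$. Thus $\nu$ is carried by the contact set $\{J=b^2\}$. By Fubini's theorem,

$$
\int J\,d\nu=\int_0^yJ'(x)\,\nu([x,y])\,dx=I(y).\tag{S.2}
$$

**Lemma 5.** *$I(y)$ is the minimum of $\int_0^y\omega$ over positive functions $\omega$ satisfying $\int_0^x\omega^{-1}\le b(x)^2$ for all $x\le y$. Moreover,*

$$
I(y')\le I(y)\le(y/y')^2I(y')\quad(0<y'\le y),\qquad\gamma^2I\ge e^{-2}\min(q_0,\ell)^2.\tag{S.3}
$$

*Proof.* The function $1/J'$ is feasible. For any feasible $\omega$, Fubini's theorem and (S.2) give $\int_0^y(\omega J'^2)^{-1}\le\int b^2d\nu=I(y)$. The Cauchy–Schwarz inequality then gives $I(y)^2\le I(y)\int_0^y\omega$, which proves the first claim.

Restriction of a feasible function gives $I(y')\le I(y)$. If $\omega$ is feasible on $[0,y']$, then $(y/y')\,\omega(xy'/y)$ is feasible on $[0,y]$, because $b$ is nondecreasing. This gives the second inequality. Finally, at $x=\min(q_0,\ell)$ we have $b(x)\le e\gamma$, and the Cauchy–Schwarz inequality gives $x^2\le I\,b(x)^2$. ∎

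**Lower bound.** Fix $0<R\le\rho/4$ and suppose that $\gamma<R^2$. Set

$$
y=\frac{\log(R^2/\gamma)}{1+1/q_0},\qquad\kappa=\max_{q\in\mathcal E}\Big(\frac{q+1}{2R}\Big)^{1/q},
$$

where the term for $q=\infty$ is one. Then $1\le\kappa\le1/R$. Since $b(x)\le\gamma e^{x/q_0}$, for $x\le y$ we have

$$
b(x)e^x\le R^2,\qquad b(x)\le R\gamma^{1/2}.\tag{S.4}
$$

For $x$ in the contact set of $J=J_y$, define

$$
a_x(t)=J(x)^{-1/2}\int_0^xJ'(z)\,(1-|t|e^z/R)_+\,dz.
$$

This is an even unimodal function supported on $[-R,R]$, with height $b(x)$. It satisfies

$$
a_x(t)\ge b(x)(1-|t|e^x/R)_+,\qquad|a_x'|\le b(x)e^x/R\le R.
$$

For $\theta\in[R,\rho-R]$, put $g_{x,\theta}(u)=\kappa a_x'(u-\theta)$. This function is supported in $[0,\rho]$, has integral zero and is bounded by one. So $h[g_{x,\theta}]$ is an effect. If $q$ attains the minimum defining $b(x)$, then

$$
\Psi^{(q)}(h[g_{x,\theta}])\ge\kappa\,b(x)\Big(\frac{2Re^{-x}}{q+1}\Big)^{1/q}\ge\gamma_q.
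$$

Also $\|g_{x,\theta}\|^2\le\int|g_{x,\theta}|=2\kappa b(x)\le2\gamma^{1/2}$ by (S.4). Hence $h[g_{x,\theta}]\in\mathcal H_{\mathcal E}^0$.

We next bound the integral of the corresponding operators. With the convention $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$, the function $(1-|t|/s)_+$ has transform $s\{\sin(s\xi/2)/(s\xi/2)\}^2$. For $\xi\neq0$, let $k_\xi(z)$ be $|\xi|$ times this transform at $s=Re^{-z}$. Then $k_\xi\ge0$ and

$$
\int_{\mathbb R}k_\xi(z)\,dz=2\int_0^\infty(\sin t/t)^2dt=\pi.
$$

The Cauchy–Schwarz inequality gives $\xi^2|\hat a_x(\xi)|^2J(x)\le\pi\int_0^xJ'(z)^2k_\xi(z)\,dz$. Since $\nu([z,y])=J'(z)^{-2}$, it follows that

$$
\int\xi^2|\hat a_x(\xi)|^2J(x)\,\nu(dx)\le\pi^2.
$$

Extend $v\in\mathbb L$ by zero to the real line. By Plancherel's theorem in the variable $\theta$,

$$
\int\!\!\int_R^{\rho-R}\langle g_{x,\theta},v\rangle^2\,d\theta\,J(x)\nu(dx)\le\kappa^2\pi^2\|v\|^2.
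$$

Now let $Q$ be feasible for $\mathcal H_{\mathcal E}^0$, so that $Q(g_{x,\theta})\ge2K$. Integrate this inequality against $d\theta\,J(x)\nu(dx)$, and apply the last display to each eigenfunction of $Q$. By (S.2), $2K(\rho-2R)I(y)\le\kappa^2\pi^2\operatorname{tr}Q$. Using (S.3),

$$
D(\mathcal H_{\mathcal E}^0)\ge\frac{2K(\rho-2R)}{\kappa^2\pi^2}\Big(\frac y\ell\Big)^2I.\tag{S.5}
$$

With $R=\rho/4$ and $\gamma$ small, $y\ge\ell/4$, which gives the general lower bound. If $\gamma\to0$ and $q_0\to\infty$, then $\kappa\to1$ and $y/\ell\to1$ for each fixed $R$. Letting $R\to0$ afterwards gives the exact constant.

**Upper bound.** Let $g\in\mathbb L$ satisfy $|g|\le K$, and put $a(u)=\int_0^ug$. In this part, $\|\cdot\|_q$ refers to the probability measure $du/\rho$ on $[0,\rho]$. It dominates the norm used in $\Psi^{(q)}$.

*Step 1: decomposition.* The function $a(u)-ua(\rho)/\rho$ extends to a $\rho$-periodic function with Lipschitz constant $2K$. For $m\ne0$, its Fourier coefficients are

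$$
\alpha_m=\frac{\rho^{1/2}g_m}{2\pi im},\qquad g_m=\rho^{-1/2}\int_0^\rho g(u)e^{-2\pi imu/\rho}du.
$$

Each $|g_m|^2$ is a quadratic form in $g$ with trace one.

Fix an integer $m_0\ge1$ and put $L=\lceil\ell+2\log\ell\rceil$. Write $a=a_0+f+a_\infty$ with $f=\sum_{i=1}^La_i$, where:

- $a_0$ contains the linear term and the frequencies $|m|\le m_0$;
- $a_i$ contains the frequencies in $B_i=\{m:m_0e^{i-1}<|m|\le m_0e^i\}$;
- $a_\infty$ is the remainder.

The $N$th Fourier partial sum of a periodic Lipschitz function has uniform error at most a constant times its Lipschitz constant times $(\log N)/N$ (Zygmund, 2002, Chapter II). Hence $\|a_\infty\|_\infty\le cLe^{-L}\le c'\gamma/\ell$.

Next, $\|a_0\|_\infty\le|a(\rho)|+\sum_{|m|\le m_0}|\alpha_m|$, where $\alpha_0=\int_0^\rho(1/2-u/\rho)g(u)\,du$. The square of each of these $2m_0+2$ terms is a form of trace at most one. Thus $\|a_0\|_\infty^2\le Q_0(g)$ for a form with $\operatorname{tr}Q_0\le(2m_0+2)^2$.

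Let $\sigma=2(1+1/m_0)$, so that $\sum_{m\in B_i}|m|^{-1}\le\sigma$. Define $z_i\ge0$ by $z_i^2=\sigma\sum_{m\in B_i}|m||\alpha_m|^2$. Then

$$
\|a_i\|_\infty\le z_i,\qquad\|a_i\|_2^2\le2e^{-i}z_i^2,\tag{S.6}
$$

and the form $z_i^2$ has trace at most $\rho\sigma^2/(4\pi^2)$.

*Step 2: the kernel.* Let $\omega$ attain $I(L)$ in Lemma 5. Put

$$
\omega_i=\int_{i-1}^i\omega+3\gamma^{-2}e^{-i/2},\qquad Q_1(g)=\sum_{i=1}^L\omega_iz_i^2.
$$

By (S.3),

$$
\operatorname{tr}Q_1\le\frac\rho{\pi^2}\Big(1+\frac1{m_0}\Big)^2\big\{(L/\ell)^2I+5\gamma^{-2}\big\}.\tag{S.7}
$$

Consider the following property of a pair $(q,t)$:

$$
\sum_{l\le i}\omega_l^{-1}\le t^2e^{2i/q},\qquad1\le i\le L.\tag{S.8}
$$

It holds for $(q,\gamma_q)$, $q\in\mathcal E$, by Jensen's inequality and the feasibility of $\omega$. It holds for $(4,\gamma)$ because of the second term in $\omega_i$.

*Step 3: control of the $L_q$-norm.* We claim that (S.8) with $q\ge4$ implies

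$$
\|f\|_q\le\beta_q\,t\,Q_1(g)^{1/2},\qquad\beta_q=(1+1/q)(1+9q^2)^{1/q},\quad\beta_\infty=1.\tag{S.9}
$$

The bounds (S.6) hold for every $g\in\mathbb L$, so by homogeneity we may take $Q_1(g)=1$. The Cauchy–Schwarz inequality gives $z_1+\cdots+z_i\le te^{i/q}$, which proves the case $q=\infty$.

For finite $q$, put $t_i=(1+1/q)te^{i/q}$. Then $|f|\le t_L$. Where $|f|>t_i$, we must have $|\sum_{l>i}a_l|>te^{i/q}/q$. By orthogonality, (S.6) and Chebyshev's inequality, this set has measure at most

$$
\mu_i=2q^2t^{-2}e^{-2i/q}\sum_{l>i}e^{-l}z_l^2.
$$

For $q\ge4$, we have $2e\sum_{0\le i<l}e^{i(1-2/q)}\le9e^{l(1-2/q)}$. Therefore

$$
\|f\|_q^q\le t_0^q+\sum_{i=0}^{L-1}t_{i+1}^q\mu_i\le t_0^q\Big\{1+9q^2\sum_l\frac{z_l^2}{t^2e^{2l/q}}\Big\}\le t_0^q(1+9q^2).
$$

The last step uses $t^{-2}e^{-2l/q}\le\omega_l$, which follows from (S.8). This proves (S.9).

*Step 4: feasibility.* Let $\beta=\max_{q\in\mathcal E}\beta_{\max(q,4)}$. Then $\beta\le5$, and $\beta\to1$ as $q_0\to\infty$. Put $Q_*=Q_1+m_0^2\gamma^{-2}Q_0$. Apply (S.9), using $\|f\|_q\le\|f\|_4$ when $q<4$. For every $q\in\mathcal E$,

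$$
\|a\|_q\le\big\{(\beta+1/m_0)\,Q_*(g)^{1/2}+c/\ell\big\}\gamma_q.
$$

Take $\gamma$ so small that $c/\ell\le1/2$. If $h\in\mathcal H_{\mathcal E}$, then some $g=h_k-h_{k'}$ has $\|a\|_q\ge\gamma_q$ for some $q\in\mathcal E$. By (4.1), $\operatorname{tr}(Q_*A_h)\ge Q_*(g)/(2K)$. A multiple of $Q_*$ is therefore feasible in (2.1), and

$$
D(\mathcal H_{\mathcal E})\le2K\Big(\frac{\beta+1/m_0}{1-c/\ell}\Big)^2\big\{\operatorname{tr}Q_1+m_0^2(2m_0+2)^2\gamma^{-2}\big\}.
$$

With $m_0=1$, (S.3) and (S.7) give $D(\mathcal H_{\mathcal E})\le cI$. If $\gamma\to0$ and $q_0\to\infty$, then $L/\ell\to1$, and $\gamma^{-2}=o(I)$ by (S.3). Hence

$$
\limsup D(\mathcal H_{\mathcal E})/I\le2K\rho\pi^{-2}(1+1/m_0)^4.
$$

Letting $m_0\to\infty$ completes the proof. ∎

### S5. Proof of Theorem 4

(i) Bitouzé et al. (1999) proved that the Kaplan–Meier estimator from $m$ independently censored observations satisfies

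$$
P\Big\{m^{1/2}\sup_tP(C>t)\,|\hat S(t)-S(t)|>x\Big\}\le2.5\exp(-2x^2+c_1x)
$$

for all $x>0$, with an absolute constant $c_1$.

Our assumptions imply $\log(2p)=o(n)$. By Hoeffding's inequality, all slices then contain at least $n/(2K)$ subjects with probability tending to one. Also $P(C>t)\ge\eta$ for $t<\tau$, and almost surely no failure occurs at $\tau$.

Let $\Delta$ be the largest uniform error on $[0,\tau]$ among the pooled estimator and the $pK$ slice-wise estimators. Applying the inequality conditionally on slice membership, and taking a union bound, gives $\Delta=O_P[\{\log(2p)/n\}^{1/2}]$ uniformly over the laws considered.

Suppose that $\Delta\le\rho/2$. Put $\hat F=1-\hat S$, $\hat\rho=\hat F(\tau)$ and

$$
\hat t(u)=\inf\{t:\hat F(t)\ge u\hat\rho/\rho\},\qquad0<u\le\rho.
$$

Continuity of $F$ gives $|F\{\hat t(u)\}-u|\le2\Delta$. For a pair of slices, let $\hat a(u)$ be the estimated difference of their distribution functions at $\hat t(u)$. Since $a$ is $K$-Lipschitz, $|\hat a-a|\le2(K+1)\Delta$.

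For finite $q$, the estimated criterion for this pair equals $(\hat\rho/\rho)^{1/q}\|\hat a\|_{L_q[0,\rho]}$. For $q=\infty$, its error is at most $2\Delta$ directly. Thus, with probability tending to one,

$$
\max_j\sup_{1\le q\le\infty}|\widehat\Psi_j^{(q)}-\Psi_j^{(q)}|\le c\Delta\le\varepsilon_n\gamma.
$$

On this event, every active covariate is selected. Every selected covariate has its effect in the hybrid family with thresholds $(1-2\varepsilon_n)\gamma_q$. By Lemma 5, the value of (4.2) for that family is $(1+o(1))I$. Lemma 1 and Theorem 3 now give the size bound, with the exact constant when $q_0\to\infty$.

(ii) Fix $\varepsilon\in(0,1)$. Since $\gamma\to0$, the family $\mathcal H_{\mathcal E}^0$ eventually satisfies the restriction on $\chi$ in Theorem 2. Apply that theorem with

$$
N=\min\{p,\lfloor(1-\varepsilon)\lambda D(\mathcal H_{\mathcal E}^0)\rfloor\}.
$$

It gives $\liminf d_n/N\ge1$. By (S.3), $I\to\infty$, so the rounding is negligible. Substituting the lower bounds of Theorem 3 and letting $\varepsilon\to0$ proves the claim. ∎
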